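# The Most Favourable Long-range Dependent Noise for Function Estimation

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

In wavelet regression, stationary Gaussian noise with covariances $r_k\sim Ak^{-\alpha}$, $0<\alpha<1$, is commonly replaced by fractional Gaussian noise. We determine how far this replacement can change the exponents of convergence. The noise law is known, the signal lies in a Besov ball with $p,q\ge1$ and smoothness $\sigma>1/p$, and factors $n^{o(1)}$ are ignored. Loss is measured in $L_v$ on an interior interval, or on the whole interval if $v\le2/\alpha$. We prove lower bounds on the minimax and linear minimax risks that hold for every such noise. For each $\alpha$ we then construct one noise that attains all of them. When $p<1/\alpha$ and $v>p(2\sigma+\alpha)/\alpha$, its minimax risk is smaller by a power of $n$ than the maximum risk of wavelet shrinkage, even if an oracle chooses the shrinkage. When $\alpha<\frac12$, linear estimators attain the minimax exponent of mean-squared error in this noise precisely for $p\ge1/(1-\alpha)$, whereas in fractional Gaussian noise they need $p\ge2$.

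*Keywords*: BESOV SPACES; FRACTIONAL GAUSSIAN NOISE; $\Lambda(p)$-SETS; LINEAR ESTIMATORS; LONG-RANGE DEPENDENCE; MINIMAX ESTIMATION; RESTRICTED ISOMETRY; WAVELET SHRINKAGE

## 1. INTRODUCTION

### 1.1. *Regression with Long-range Dependent Noise*

Consider the recovery of a function $f$ on $[0,1]$ from $n=2^J$ observations

$$Y_i=f(t_i)+e_i,\qquad t_i=(i-1)/n,\quad i=1,\dots,n,\tag{1}$$

where $e$ is a centred stationary Gaussian sequence with

$$r_k=\operatorname{cov}(e_i,e_{i+k})\sim Ak^{-\alpha},\qquad A>0,\quad 0<\alpha<1.\tag{2}$$

Johnstone and Silverman (1997) took condition (2) as their model of long-range dependence. Since the partial sums converge to fractional Brownian motion, they analysed level-dependent thresholding in the limiting model. There its mean-squared error over Besov balls is within a logarithm of $n^{-2\sigma\alpha/(2\sigma+\alpha)}$. Wang (1996) had shown that this rate is minimax in the limiting model, and that linear estimators miss it when $p<2$. Johnstone and Silverman expected conclusions drawn from the limit to carry over to model (1).

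The limiting model was studied further by Johnstone (1999), and for $L_v$-loss by Kulik and Raimondo (2009). Schmidt-Hieber (2014) proved its asymptotic equivalence to model (1), over suitable Sobolev classes, when $e$ is exactly fractional Gaussian noise. For work on model (1) itself, see Hall and Hart (1990) and Beran and Shumeyko (2012).

### 1.2. *Gaps in the Spectrum*

The vanishing moments of a wavelet remove most of the correlation due to $Ak^{-\alpha}$, because this sequence is smooth. They need not remove an oscillating remainder of size $o(k^{-\alpha})$. Such a remainder can open gaps in the spectrum, through which the signal is seen almost without error.

We find the largest power of $n$ that can be gained in this way. For every $\alpha$ there are classes and losses for which the gain is positive. For example, take $\alpha=\frac12$, $p=1$, $\sigma=\frac54$ and squared maximum error on an interior interval. The minimax exponent is $\frac14$ in fractional Gaussian noise. It is $\frac38$ in a certain purely non-deterministic noise satisfying condition (2), and no noise satisfying that condition does better.

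It is known that covariance and spectral definitions of long memory differ (Gubner, 2005), and that convergence to fractional Brownian motion does not determine small deviation probabilities (Aurzada and Lifshits, 2016). Our tools come from harmonic analysis. For $\alpha<\frac12$ we use random singular measures in the tradition of Salem (1951); the idea of building them from randomly shifted $\Lambda(p)$-sets of Bourgain (1989) is due to Łaba and Wang (2018). For $\alpha\ge\frac12$ we use the restricted isometry theorem of Rudelson and Vershynin (2008). The exponents are related to the finite dimensional widths of Kashin (1977) and Gluskin (1983), and our non-linear estimator follows the optimal recovery approach of Donoho *et al.* (1995).

### 1.3. *Outline of the Paper*

Section 2 states the results. The noise is constructed in Section 3, and the estimators are defined and analysed in Section 4. Section 5 discusses the scope of the conclusions. The lower bounds and the remaining details are proved in Appendix A.

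## 2. RATES OF CONVERGENCE

### 2.1. *Definitions and Notation*

Throughout, $1\le p,q,v\le\infty$ and $\sigma>1/p$, and a prime on an index denotes its conjugate. Let $\|\cdot\|_B$ be the norm of the Besov space $B^\sigma_{p,q}[0,1]$, and let $\mathcal B$ be a ball of fixed radius about 0. Fix a closed interval $K\subset(0,1)$ of positive length and put

$$\|u\|_{v,K}=\Big(n^{-1}\sum_{t_i\in K}|u(t_i)|^v\Big)^{1/v},$$

with the maximum if $v=\infty$. The minimax risk is

$$R_n(e)=\inf_{\hat f}\sup_{f\in\mathcal B}E\|\hat f-f\|_{v,K}^2,$$

where $\hat f$ may depend on the law of $e$. Restricting $\hat f$ to be linear in $Y$ defines $R^L_n(e)$.

The exponents involve an auxiliary parameter $\beta$, equal to $\alpha$ or to 1. It is the rate at which correlations decay after band pass filtering. For $0\le\tau\le1$ define

$$x_\beta(\tau)=\min\{\tau/p,\ \beta-(1-\tau)\min(\beta,\tfrac12)\},$$

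$$\rho_\beta(\tau)=\frac{2\alpha\{\sigma-x_\beta(\tau)+\tau/v\}}{2\{\sigma-x_\beta(\tau)\}+\alpha},\qquad \rho(\beta)=\min_{0\le\tau\le1}\rho_\beta(\tau).\tag{3}$$

For linear estimators define

$$\theta_\beta=\Big[\min\Big\{\frac1p-\frac1v,\ \beta-\min\Big(\frac1v,\frac1{p'}\Big)\Big\}\Big]_+,\qquad \lambda(\beta)=\frac{2\alpha(\sigma-\theta_\beta)}{2(\sigma-\theta_\beta)+\alpha}.\tag{4}$$

Since $x_1(\tau)=\tau/p$ and $\theta_1=(1/p-1/v)_+$, the choice $\beta=1$ gives the familiar exponents of the limiting model.

### 2.2. *Main Theorems*

**Theorem 1.** For every noise satisfying condition (2),

$$n^{-\rho(\alpha)-o(1)}\le R_n(e)\le n^{-\rho(1)+o(1)},\qquad n^{-\lambda(\alpha)-o(1)}\le R_n^L(e)\le n^{-\lambda(1)+o(1)}.$$

Fractional Gaussian noise with Hurst index $1-\alpha/2$ attains both upper bounds.

The upper bounds have the classical form and are included for comparison. Our principal result is that the lower bounds are sharp.

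**Theorem 2.** For each $A$ and $\alpha$ there is a noise $e^*$ satisfying condition (2) such that, for all $\sigma,p,q,v$ and $K$ as in Section 2.1,

$$R_n(e^*)=n^{-\rho(\alpha)+o(1)},\qquad R_n^L(e^*)=n^{-\lambda(\alpha)+o(1)}.$$

There is also a purely non-deterministic noise satisfying condition (2) for which these relations hold whenever $\sigma\ge1/p+\alpha/2$.

If $v\le2/\alpha$, both theorems also hold with $K=[0,1]$; see Appendix A.5. This always includes mean-squared error.

*Remark 1.* For $v=2$ we have $\rho(\alpha)=\rho(1)=2\sigma\alpha/(2\sigma+\alpha)$, but the comparison with linear estimators changes. If $\alpha<\frac12$ and $p<2$, then

$$\theta_\alpha=(1/p+\alpha-1)_+<1/p-\tfrac12=\theta_1 .$$

So the linear lower bound of the limiting model fails for $e^*$ by a power of $n$. Linear estimators reach the minimax exponent in $e^*$ if $p\ge1/(1-\alpha)$. For smaller $p$ they do so in no noise satisfying condition (2).

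*Remark 2.* We have $\rho(\alpha)>\rho(1)$ if and only if

$$p<1/\alpha\quad\text{and}\quad v>p(2\sigma+\alpha)/\alpha.\tag{5}$$

If the first inequality fails, then $x_\alpha=x_1$. If the second fails, then $\rho(1)=\rho_1(0)\ge\rho(\alpha)$. If both hold, then $\rho_1(\tau)$ is strictly decreasing, and $v>2/\alpha$, so the ratio in equation (3) is strictly decreasing in $x_\beta$. The claim follows because $x_\alpha\le x_1$, with strict inequality at $\tau=1$.

For $v=\infty$ the effective smoothness rises from $\sigma-1/p$ to $\sigma-\min(1/p,\alpha)$.

*Remark 3.* For $\alpha\le\frac12$, the exponent $\rho(\alpha)$ is the classical one with $p$ replaced by $\max(p,1/\alpha)$. For $\frac12<\alpha<1/p$, the function $x_\alpha$ has a corner at $\tau_0=(2\alpha-1)/(2/p-1)$. If $v$ slightly exceeds the bound in condition (5), the minimum in equation (3) is attained only at $\tau_0$. A third regime thus appears between the dense case $\tau=0$ and the sparse case $\tau=1$.

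### 2.3. *Consequences for Wavelet Shrinkage*

Take the periodic discrete transform derived from a continuous, compactly supported orthonormal wavelet. By a *shrinkage rule* we mean one that multiplies each empirical coefficient by a non-negative factor and transforms back. The factors may depend on all the data, and even on $f$. This covers hard and soft thresholding with any choice of thresholds. It also covers the keep-or-kill oracle that Johnstone and Silverman used as a bench-mark.

**Theorem 3.** For every noise satisfying condition (2) there is $c>0$ such that, for large $n$, every shrinkage rule has

$$\sup_{f\in\mathcal B}E\|\hat f-f\|_{v,K}^2\ge cn^{-\rho_1(1)}.$$

Hence, under condition (5) and in the noise $e^*$, its maximum risk exceeds the minimax risk by a factor of at least $n^{\rho(\alpha)-\rho(1)-o(1)}$.

## 3. CONSTRUCTION OF THE NOISE

### 3.1. *A Single Octave*

Write $\zeta(x)=\exp(2\pi\mathrm ix)$ and $\hat\mu(\xi)=\int\zeta(\xi x)\,\mu(\mathrm dx)$. Let $\mathcal P_M$ be the trigonometric polynomials with frequencies in $\{0,\dots,M-1\}$, with the norms of $L_p[0,1]$. A *multiplier* on $\mathcal P_M$ multiplies the coefficient at frequency $a$ by a number $b_a$. Put

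$$\kappa=\max(2,1/\alpha),\qquad M_j=2^{j^2}.$$

Cell $a$ of generation $j$ is the interval $[a/M_j,(a+1)/M_j]$, for $0\le a<M_j$.

**Proposition 1.** There is a constant $C=C(\alpha)$ with the following property. For all sufficiently large $j_0$, and $j_0<j_1\le\infty$, there is a measure $\mu$ on $[0,1]$, of mass at most 2 and with a bounded density if $j_1<\infty$, such that

(a) for all real $\xi$,
$$\Big|\hat\mu(\xi)-\int_0^1\zeta(\xi x)\,\mathrm dx\Big|\le C\sum_{j>j_0}2^{-j}M_j^{-\alpha}\min(1,M_j/|\xi|).$$

Moreover, for each integer $j$ with $j_0<j\le j_1$ there is a set $S_j\subset\{0,\dots,M_j-1\}$ such that, writing $M=M_j$ and $H=(2^jM_{j_0})^C$,

(b) each cell $a\notin S_j$ is at distance at least $1/M$ from $\operatorname{supp}\mu\cup\{0,1\}$;

(c) every $P$ with frequencies in $S_j$ satisfies $\|P\|_\kappa\le HM^{\alpha-1/\kappa}\|P\|_1$;

(d) there is a multiplier $b$, equal to 1 on $S_j$, such that
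$$\|bP\|_w\le HM^{\alpha-1/w}\|P\|_{w'}\qquad\text{for }P\in\mathcal P_M,\quad 0\le1/w\le\min(\alpha,1-\alpha).$$

The proof is in Appendix A.3. Property (a) will preserve condition (2). Properties (b) and (c) say that a signal which is invisible in the gaps cannot be very concentrated in time. Property (d) is the linear counterpart of (c).

### 3.2. *Assembling the Octaves*

For $l\ge2$, let $\mu^{(l)}$ be given by proposition 1 with $j_1=\infty$ and $j_0=j_0(l)=j_*+\lceil l^{1/4}\rceil$, where $j_*$ is a large constant. Define a finite symmetric measure $F$ on $[-\frac12,\frac12]$ by requiring that, for even $h$,

$$\int h\,\mathrm dF=c_0\sum_{l\ge2}2^{-l\alpha}\int_0^1h\{2^{-l}(1+x)\}(1+x)^{\alpha-1}\,\mu^{(l)}(\mathrm dx).$$

Let $e^*$ have spectral measure $F$, so that $r_k=\hat F(k)$.

If each $\mu^{(l)}$ were Lebesgue measure, the covariances would be

$$r_k^0=c_0\int_0^{1/2}\omega^{\alpha-1}\cos(2\pi k\omega)\,\mathrm d\omega .$$

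Choose $c_0>0$ so that $r_k^0\sim Ak^{-\alpha}$.

Bound (a) survives multiplication of both measures by $(1+x)^{\alpha-1}$. Indeed, this factor extends to a smooth compactly supported function, whose Fourier transform decays rapidly, and

$$\min(1,M/|\xi-\eta|)\le(1+|\eta|)\min(1,M/|\xi|).$$

With $y_{jl}=k2^{-l}/M_j$, we therefore have

$$k^\alpha|r_k-r^0_k|\le C\sum_j2^{-j}\sum_{l:\,j_0(l)<j}\min(y_{jl}^\alpha,\ y_{jl}^{\alpha-1}).$$

The inner sum is bounded uniformly by two geometric series. For fixed $j$ it has finitely many terms, each tending to 0 as $k\to\infty$. By dominated convergence, $e^*$ satisfies condition (2).

## 4. ESTIMATORS

Fix a small $\epsilon>0$. From now on $a\lesssim b$ means that $a\le C_\epsilon n^{C\epsilon}b$ for large $n$, with $C$ independent of $\epsilon$. The symbol $\asymp$ denotes equality up to constant factors. A quantity is *negligible* if it decays faster than every power of $n$. We write $V_m=(m/n)^\alpha$. Both $\rho(\beta)$ and $\lambda(\beta)$ are less than $\alpha$, so contributions $\lesssim n^{-\alpha}$ to the risk are harmless.

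### 4.1. *Frequency Bands*

Let $\chi$ be smooth, supported in $(0,1)$ and equal to 1 on $K$. For $m=1,2,4,\dots,n/4$ define the band $m$ of the data by

$$y_m(t)=n^{-1}\sum_iD_m(t-t_i)\chi(t_i)Y_i,\qquad D_m(t)=\sum_{m\le k<2m}\zeta(kt).$$

Write $y_m=u_m+z_m$ for its signal and noise parts. At the design points, $\chi f$ equals $2\operatorname{Re}\sum_mu_m$ plus the components at frequencies 0 and $n/2$. We estimate these two components by their empirical values, which have variance $O(n^{-\alpha})$. There are fewer than $J$ bands, so it is enough to estimate each $u_m$ at the required rate in $L_v[0,1]$.

Suppose that $e=e^*$ and $m\ge n^{2\epsilon}$. The band corresponds to the octave $l=\log_2(n/m)$. Let $j$ be the largest integer with $M_j\le mn^{-\epsilon}$, and put $T=m/M_j$. Then $\sqrt{\epsilon J}-1\le j\le\sqrt J$. Hence, for large $n$, we have $j>j_0(l)$, $H=n^{o(1)}$ and $n^\epsilon\le T\le n^{2\epsilon}$.

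Call the frequency $m+aT+s$, where $0\le s<T$, *quiet* if $a\notin S_j$. Let $B_m$ multiply the coefficient at that frequency by $b_a$.

**Lemma 1.** For any noise satisfying condition (2), uniformly in $m$ and $f\in\mathcal B$,

$$\|u_m\|_p\le Cm^{-\sigma}\log n,\qquad E\|z_m\|_\infty^2\le CV_m\log^3n,$$

and $P(\|z_m\|_\infty>n^\epsilon V_m^{1/2})$ is negligible.

For $e^*$ and $m\ge n^{2\epsilon}$, the quiet coefficients of $z_m$ have negligible variance. Further, a polynomial $u$ with frequencies in $[m,2m)$ satisfies

$$\|u\|_\kappa\lesssim m^{\alpha-1/\kappa}\|u\|_1\quad\text{if its quiet coefficients vanish},\tag{6}$$

$$\|B_mu\|_w\lesssim m^{\alpha-1/w}\|u\|_{w'}\quad\text{for }0\le1/w\le\min(\alpha,1-\alpha).\tag{7}$$

For $m<n^{2\epsilon}$ we always take $\hat u_m=y_m$, at a cost $\lesssim n^{-\alpha}$.

### 4.2. *A Non-linear Estimator*

Let $\hat u_m$ be the polynomial $u$ of least $L_2$-norm, with frequencies in $[m,2m)$, such that

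(i) $\|u\|_p\le n^\epsilon m^{-\sigma}$,

(ii) $\|y_m-u\|_\infty\le n^\epsilon V_m^{1/2}$ and

(iii) each quiet coefficient of $y_m-u$ has modulus at most $n^{-\sigma-1}$.

Put $\hat u_m=0$ if there is no such $u$. By lemma 1, $u_m$ meets these constraints outside an event of negligible probability. The error $\Delta=\hat u_m-u_m$ is always polynomially bounded, so that event may be ignored.

The quiet part of $\Delta$ is then bounded by $m^{-\sigma}$. Applying inequality (6) to the other part gives the last of the bounds

$$\|\Delta\|_\infty\lesssim V_m^{1/2},\qquad\|\Delta\|_p\lesssim m^{-\sigma},\qquad\|\Delta\|_\kappa\lesssim m^{\alpha-1/\kappa-\sigma}.$$

Let $\Delta^*$ be the decreasing rearrangement of $|\Delta|$. Since $1/\kappa=\min(\alpha,\frac12)$, Chebyshev's inequality gives

$$\Delta^*(m^{-\tau})\lesssim\min\{V_m^{1/2},\ m^{x_\alpha(\tau)-\sigma}\},\qquad0\le\tau\le1.$$

By Nikolskii's inequality (10), $\|\Delta\|_\infty$ obeys this bound with $\tau=1$. Splitting the domain of $\Delta^*$ into $[0,1/m]$ and dyadic intervals, we obtain

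$$\|\Delta\|_v\lesssim\max_{0\le\tau\le1}m^{-\tau/v}\min\{(m/n)^{\alpha/2},\ m^{x_\alpha(\tau)-\sigma}\}.\tag{8}$$

Fix $\tau$. If $\tau/v>\alpha/2$, the expression being maximized is at most $n^{-\alpha/2}$. Otherwise it is largest at the value of $m$ for which the two terms in braces agree, and there it equals $n^{-\rho_\alpha(\tau)/2}$. Thus $R_n(e^*)\lesssim n^{-\rho(\alpha)}$.

For a general noise, omit constraint (iii). The same argument, without the $L_\kappa$-bound, gives inequality (8) with $x_1$ in place of $x_\alpha$. Hence $R_n(e)\lesssim n^{-\rho(1)}$.

### 4.3. *A Linear Estimator*

We use one of three estimates in each band:

(i) $\hat u_m=y_m$, with root-mean-square error $\lesssim V_m^{1/2}$;

(ii) $\hat u_m=0$, with error $\lesssim m^{\theta_1-\sigma}$ by inequality (10);

(iii) for $e^*$ only, $\hat u_m=y_m-B_my_m$.

The third estimate involves only quiet coefficients, with polynomially bounded weights. Its error is therefore $-B_mu_m$ plus a negligible term.

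Put $d=\min(1/v,1/p')$. If $d\le1-\alpha$, apply inequality (7) with $1/w=\min(d,\alpha)$. Then $w\ge v$ and $w'\le p$, so $\|B_mu_m\|_v\lesssim m^{(\alpha-d)_+-\sigma}$. If $d>1-\alpha$, then $1/p-1/v\le1-2d\le\alpha-d$, and so $\theta_\alpha=\theta_1$. In both cases one of estimates (ii) and (iii) has error $\lesssim m^{\theta_\alpha-\sigma}$.

Use estimate (i) when $V_m^{1/2}\le m^{\theta_\alpha-\sigma}$, and the better of the other two otherwise. This gives $R_n^L(e^*)\lesssim n^{-\lambda(\alpha)}$. Estimates (i) and (ii) alone give $R^L_n(e)\lesssim n^{-\lambda(1)}$ for every noise. Since $\epsilon$ is arbitrary, the upper bounds for a general noise and for $e^*$ are proved.

## 5. FURTHER REMARKS

The theorems of Johnstone and Silverman on rates concern the limiting sequence model, and nothing here contradicts them. Our results identify which conclusions about exponents can be transferred to model (1) under condition (2) alone. The exponent of mean-squared error transfers. The deficiency of linear estimators need not, and neither need the optimality of thresholding in the range (5).

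We have not tracked logarithmic factors or constants. Our estimators use the positions of the spectral gaps and the parameters of the class, and we make no claim about adaptation. The noise $e^*$ marks the limit of what condition (2) permits, and is not proposed as a model for data. Finally, for $v>2/\alpha$, which includes the range (5), we have treated only interior loss.

## APPENDIX A: PROOFS AND DETAILS

### A.1. *Trigonometric Polynomials*

We use the following classical facts; see, for example, chapter X of Zygmund (1959). If $P$ has degree at most $D\ge1$, then, with absolute constants and for every $x$,

$$\Big\{N^{-1}\sum_{a=0}^{N-1}|P(x+a/N)|^p\Big\}^{1/p}\le C(1+D/N)^{1/p}\|P\|_p,\tag{9}$$

$$\|P\|_v\le CD^{(1/p-1/v)_+}\|P\|_p.\tag{10}$$

For $P\in\mathcal P_M$, the $L_p$-norm and the normalized $l_p$-norm of the values $P(a/M)$ agree within a factor $C\log M$. Also, $\|P\|_\infty$ is at most twice the maximum over $CD$ equally spaced points. A tail bound at each point thus extends to $\|P\|_\infty$ by a union bound.

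### A.2. *Proof of the Lower Bounds*

Take $\beta=\alpha$ for a general noise and $\beta=1$ for fractional Gaussian noise. We show that $R_n\gtrsim n^{-\rho(\beta)}$ and $R_n^L\gtrsim n^{-\lambda(\beta)}$.

We may assume that $p<\infty$, because $B^{\sigma+1/p}_{p,q}\subset B^\sigma_{\infty,q}$ and the exponents are continuous in $(\sigma,1/p)$. Interpolation between $L_p$ and a Sobolev space gives, for any integer $\nu_0>\sigma$ and any $m\ge1$,

$$\|f\|_B\le Cm^\sigma\sum_{\nu=0}^{\nu_0}m^{-\nu}\|f^{(\nu)}\|_p.\tag{11}$$

#### A.2.1. *One band of the noise*

Let $m$ be a fixed power of $n$, with exponent in $(0,1)$, and write $V=V_m$. Fix a non-zero smooth even function $\phi$, with $0\le\phi\le1$, supported in $\frac12\le|x|\le2$. With $F$ the spectral measure of $e$, put

$$c(t)=\int\zeta(nt\omega)\,\phi(n\omega/m)\,F(\mathrm d\omega).$$

We can write $e_i=g(t_i)+\tilde e_i$, where $g$ is a smooth stationary Gaussian process with covariance $c$, and $\tilde e$ is Gaussian and independent of $g$.

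**Lemma 2.** We have $c(0)\asymp V$, and $c(t)\ge c(0)/2$ for $|t|\le1/(12m)$. For each $\nu\ge0$,

$$|c^{(\nu)}(t)|\le C_\nu Vm^\nu(1+m|t|)^{-\beta}.\tag{12}$$

*Proof.* Expanding the integrand in a Fourier series gives

$$c(t)=(m/n)\sum_k\hat\phi(mt-mk/n)\,r_k.$$

Since $|r_k|\le C(1+|k|)^{-\alpha}$, it follows that

$$|c^{(\nu)}(t)|\le CVm^\nu\int(1+|mt-y|)^{-3}|y|^{-\alpha}\,\mathrm dy.$$

This proves inequality (12) with $\beta=\alpha$. The spectral density of fractional Gaussian noise is $O(|\omega|^{\alpha-1})$ and its derivative is $O(|\omega|^{\alpha-2})$, so one integration by parts gives the case $\beta=1$.

By condition (2), $c(0)/V\to A\int\hat\phi(y)|y|^{-\alpha}\mathrm dy$. This limit is a positive multiple of $\int\phi(x)|x|^{\alpha-1}\mathrm dx$. Finally, $\cos(2\pi nt\omega)\ge\frac12$ when $|n\omega|\le2m$ and $|t|\le1/(12m)$. □

#### A.2.2. *Gaussian priors*

Suppose that $f$ has a Gaussian prior with $P(f\in\mathcal B)\to1$, and that $\operatorname{var}\{f(t_i)\mid Y\}\ge h^2$ at $N$ design points in $K$. For any estimator, each of these $N$ errors is less than $h/8$ in modulus with probability at most 0.1. So, with probability at least 0.8, at least half of them are $h/8$ or more. Therefore, for large $n$,

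$$R_n\ge C^{-1}h^2(N/n)^{2/v}.\tag{13}$$

Fix $\tau$, write $x=x_\beta(\tau)$ and choose $m$ so that $V=m^{-2(\sigma-x)}$. Then $Vm^{-2\tau/v}=n^{-\rho_\beta(\tau)}$. Put $\eta=n^{-\epsilon}$. It suffices to find a prior with $h^2\asymp\eta^2V$ and $N/n\asymp m^{-\tau}$.

If $\beta<\frac12$, then $x_\beta$ is linear and $\rho_\beta$ is monotone, so only $\tau=0$ and $\tau=1$ matter. Two cases therefore cover all that is needed.

*Case 1: $\tau=0$.* Take $f=\eta\tilde g$, where $\tilde g$ is an independent copy of $g$. Inequalities (11) and (12) give $E\|f\|_B\le C\eta m^\sigma V^{1/2}\to0$. Even given $\tilde e$ and the whole process $\eta\tilde g+g$, the variance of $f(t)$ is $\eta^2c(0)/(1+\eta^2)$. So inequality (13) applies with all the design points in $K$.

*Case 2: $\tau=1$, or $\tau>0$ and $\beta\ge\frac12$.* Let $L=\lceil m^{1-\tau}\rceil$, let $s_0$ be the left end point of $K$ and put $s_a=s_0+a/(12m)$. The block $[s_0,s_L]$ lies in $K$ for large $n$, and contains a fraction $\asymp m^{-\tau}$ of the design points. With $\xi_a$ independent standard normal variables, take

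$$f=\eta\sum_{a=1}^L\xi_ah_a,\qquad h_a(t)=c(t-s_a)/c(0)^{1/2}.$$

By inequality (12), $f^{(\nu)}(t)$ has standard deviation at most $C\eta V^{1/2}m^\nu G(t)$, where

$$G(t)^2=\sum_a(1+m|t-s_a|)^{-2\beta}.$$

In the present case $G^2\le C\log n$ everywhere. At distance $d\ge L/m$ from the block, $G\le CL^{1/2}(md)^{-\beta}$. The $L_p$-norm of $G$ over a dyadic shell at distance $d$ is thus at most $CL^{1/2}(md)^{-\beta}d^{1/p}$, which is monotone in $d$. Hence

$$\|G\|_p\le C(m^{-\tau/p}+L^{1/2}m^{-\beta})\log n\le Cm^{-x}\log n.$$

By inequality (11), $E\|f\|_B\le C\eta\log n\to0$.

Now $Z_a=g(s_a)/c(0)^{1/2}$ is standard normal, and the vector $e-Z_ah_a$ is independent of $Z_a$. The data are determined by this vector, the other $\xi$s and $\eta\xi_a+Z_a$. Given all these, $f(t)$ has variance $\eta^2h_a(t)^2/(1+\eta^2)$. By lemma 2, this is at least $\eta^2c(0)/8$ when $|t-s_a|\le1/(12m)$. So inequality (13) applies with all the design points in the block.

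This proves that $R_n\gtrsim n^{-\rho(\beta)}$.

#### A.2.3. *Linear estimators*

If $\theta_\beta=0$, then $\lambda(\beta)=\rho_\beta(0)\ge\rho(\beta)$, and the bound just proved suffices. Suppose that $\theta_\beta>0$, and choose $m$ so that $V=m^{-2(\sigma-\theta_\beta)}$.

Let the estimator $\mathcal LY$ have maximum risk $R$, and put $\mathcal D=I-\mathcal L$. Jensen's inequality and the choice $f=0$ give, respectively,

$$\|\mathcal Df\|_{v,K}\le CR^{1/2}\|f\|_B,\qquad E\|\mathcal Le\|_{1,K}\le R^{1/2}.$$

Let $\langle\cdot,\cdot\rangle$ be the inner product belonging to $\|\cdot\|_{2,K}$. Then

$$V\asymp E\langle g,g\rangle=E\langle g,\mathcal Lg\rangle+E\langle g,\mathcal Dg\rangle.\tag{14}$$

Each co-ordinate of $\mathcal Lg$ has variance no larger than that of $\mathcal Le$. By the Cauchy–Schwarz inequality in each co-ordinate, the first term on the right is at most $C(VR)^{1/2}$.

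For the second term, take an even Schwartz function $\psi$ with $\hat\psi=1$ on $[-2,2]$. Put $\psi_s(t)=m\psi\{m(t-s)\}$ and $c_s(t)=c(t-s)$. Then $c(t-\tilde t)=\int c_s(t)\psi_s(\tilde t)\,\mathrm ds$. Since $c$ is even, this gives two representations,

$$E\langle g,\mathcal Dg\rangle=\int_{\mathbb R}\langle c_s,\mathcal D\psi_s\rangle\,\mathrm ds=\int_{\mathbb R}\langle\psi_s,\mathcal Dc_s\rangle\,\mathrm ds.$$

By inequalities (11) and (12),

$$\|c_s\|_{v',K}\lesssim Vm^{-\min(\beta,1/v')},\qquad\|\psi_s\|_B\le Cm^{\sigma+1/p'}(1+|s|)^{-2},$$

$$\|c_s\|_B\lesssim Vm^{\sigma-\min(\beta,1/p)},\qquad\|\psi_s\|_{v',K}\le Cm^{1/v}(1+|s|)^{-2}.$$

Apply Hölder's inequality to each representation and keep the better bound. Since

$$\max\{\min(\beta,1/v')-1/p',\ \min(\beta,1/p)-1/v\}=\theta_\beta,$$

we obtain $|E\langle g,\mathcal Dg\rangle|\lesssim VR^{1/2}m^{\sigma-\theta_\beta}=(VR)^{1/2}$. Equation (14) now gives $R\gtrsim V=n^{-\lambda(\beta)}$. □

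### A.3. *Proof of Proposition 1*

Let $\mu_{j_0}$ be Lebesgue measure on $[0,1]$. We construct measures $\mu_j$, of mass at most 2 and with decreasing supports, whose densities are constant on the cells of generation $j$. Let $\Psi_j\in\mathcal P_{M_j}$ have as its $a$th coefficient the $(\mu_j-\mu_{j-1})$-measure of cell $a$. Then

$$|\hat\mu_j(\xi)-\hat\mu_{j-1}(\xi)|\le\|\Psi_j\|_\infty\min(1,M_j/|\xi|).$$

We shall arrange that

$$\|\Psi_j\|_\infty\le C2^{-j}M_j^{-\alpha}.\tag{15}$$

Property (a) then holds for $\mu=\mu_{j_1}$, or for the weak limit if $j_1=\infty$. Each step is a random choice that succeeds with positive probability, and we fix a successful outcome before continuing. The constant in $H$ may grow from line to line.

#### A.3.1. *The case $\alpha<\frac12$*

The *$\Lambda(\kappa)$-constant* of a set of integers is the least $\Gamma$ such that $\|P\|_\kappa\le\Gamma\|P\|_2$ for all $P$ with frequencies in the set. Bourgain (1989) proved that, for $\kappa>2$, any set of $N$ integers has a subset of size at least $c_\kappa N^{2/\kappa}$ whose $\Lambda(\kappa)$-constant is at most $C_\kappa$. The constant is subadditive under unions, and is unchanged by translation and by integer dilation.

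The next lemma is a periodic version of the iteration used by Łaba and Wang (2018).

**Lemma 3.** Suppose that $D$ has $\Lambda(\kappa)$-constant $\Gamma_1$, and that the sets $E_a\subset\{0,\dots,N-1\}$ have constants at most $\Gamma_2$. Then $\bigcup_{a\in D}(aN+E_a)$ has constant at most $C\Gamma_1\Gamma_2$.

*Proof.* Write $P(x)=\tilde P(x,Nx)$, where $\tilde P(x,y)=\sum_{a\in D}\zeta(ay)P_a(x)$ and $P_a$ has frequencies in $E_a$. By inequality (9), applied for each fixed $y$,

$$\|P\|_\kappa^\kappa=\int_0^1N^{-1}\sum_{k=0}^{N-1}\Big|\tilde P\Big(\frac{k+y}N,y\Big)\Big|^\kappa\mathrm dy\le C^\kappa\iint|\tilde P|^\kappa\le(C\Gamma_1)^\kappa\int\Big(\sum_a|P_a|^2\Big)^{\kappa/2}.$$

By Minkowski's inequality, the last integral is at most $(\sum_a\|P_a\|_\kappa^2)^{\kappa/2}\le(\Gamma_2\|P\|_2)^\kappa$. □

Put $N_j=M_j/M_{j-1}=2^{2j-1}$ and $d_j=\lceil64N_j^{2\alpha}\rceil$. For large $j$ we have $d_j\le N_j/6$. Apply Bourgain's theorem a bounded number of times to the integers not yet used. This yields a set $D_j\subset\{0,\dots,N_j-1\}$ of size $d_j$ with bounded $\Lambda(\kappa)$-constant. A cyclic shift of $D_j$ lies in two translates of $D_j$, so it too has bounded constant.

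In each surviving cell of generation $j-1$, retain the subcells given by an independent uniform cyclic shift of $D_j$. Let $\Lambda_j$ index the survivors, let $Q_j$ be their number and let $\mu_j$ be the uniform probability measure on their union. If $j_0$ is large, then

$$64^jM_j^{2\alpha}\le Q_j\le65^jM_{j_0}M_j^{2\alpha},\qquad j\ge j_0.$$

Let $S_j$ consist of the survivors, their immediate neighbours and the two end cells. Property (b) is then clear.

The polynomial $\Psi_j$ is a sum of $Q_{j-1}$ independent centred terms, each bounded by $2/Q_{j-1}$. By Hoeffding's inequality, $\|\Psi_j\|_\infty\le CjQ_{j-1}^{-1/2}$ with probability at least 0.9. Since $N_j^\alpha\le2^j$, this implies inequality (15).

Put $b_a=1$ at the two end cells. Elsewhere put

$$b_a=\frac{I[a\in S_j]-\pi_a}{1-\pi_a},\qquad\text{where }\pi_a=P(a\in S_j)\le3d_j/N_j\le\tfrac12.$$

These variables are centred, are bounded by 1 and equal 1 on $S_j$. Changing one shift alters at most $N_j+2$ of them. By the bounded differences inequality, with probability at least 0.9,

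$$\Big\|\sum_ab_a\zeta(a\,\cdot)\Big\|_\infty\le CjN_jQ_{j-1}^{1/2}\le HM_j^\alpha.\tag{16}$$

Fix an outcome for which inequalities (15) and (16) both hold.

Repeated use of lemma 3, from the finest generation upwards, bounds the $\Lambda(\kappa)$-constant of $\Lambda_{j-1}$ by $C^jM_{j_0}^{1/2}$. Both $S_j$ and the support of $b$ lie in

$$U=(N_j\Lambda_{j-1}+\{-1,\dots,N_j\})\cup\{0,M_j-1\},$$

whose constant is therefore at most $H$. Hölder's inequality gives $\|P\|_2\le\|P\|_1^\gamma\|P\|_\kappa^{1-\gamma}$ for some $\gamma=\gamma(\kappa)>0$. Hence $\|P\|_\kappa\le H^{1/\gamma}\|P\|_1$ when the frequencies lie in $U$. This is property (c), since $\alpha=1/\kappa$.

By duality, projection on the frequencies in $U$ has norm at most $H$ from $L_{\kappa'}$ to $L_2$. So $b$ has norm at most $H^2$ from $L_{\kappa'}$ to $L_\kappa$. This is property (d) for $1/w=\alpha$, and inequality (16) is property (d) for $1/w=0$. The Riesz–Thorin theorem gives the intermediate values.

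#### A.3.2. *The case $\alpha\ge\frac12$*

Write $M=M_j$ and $\delta=64^{-j}M^{1-2\alpha}$. For large $j$, $\delta M$ exceeds a fixed positive power of $M$. Form a set $G$ by selecting each $a\in\{0,\dots,M-1\}$ independently with probability $\delta$.

To obtain $\mu_j$ from $\mu_{j-1}$, delete each cell within cyclic distance 1 of $G$, and multiply the remaining density by $(1-\delta)^{-3}$. All the densities are at most 2. Let $S_j$ be the complement of $G$, and put $b_a=1-I[a\in G]/\delta$. With probability at least $1-2\delta$ neither end cell is in $G$, and then property (b) holds.

The coefficients of $\Psi_j$ are centred, are bounded by $C/M$ and have variance at most $C\delta/M^2$. Within each residue class modulo 4 they are independent. Bernstein's inequality shows that, with probability at least 0.9,

$$\|\Psi_j\|_\infty\le Cj(\delta/M)^{1/2},\qquad\Big\|\sum_ab_a\zeta(a\,\cdot)\Big\|_\infty\le Cj(M/\delta)^{1/2}.$$

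These bounds give inequality (15), and property (d) for $1/w=0$.

Now identify $\mathcal P_M$ with the functions on the grid $\{a/M\}$, using normalized norms. The logarithmic factors that this costs are absorbed in $H$. Let $\Pi$ be the projection on the frequencies in $G$, and put $s=\lfloor\delta M/\log^5M\rfloor$. By the theorem of Rudelson and Vershynin (2008), with probability tending to 1 as $j\to\infty$,

$$\tfrac12\delta\|y\|_2^2\le\|\Pi y\|_2^2\le\tfrac32\delta\|y\|_2^2\quad\text{for all }y\text{ with at most }s\text{ non-zero values}.\tag{17}$$

Fix an outcome having all these properties.

As in Candès *et al.* (2006), split an arbitrary $y$ into pieces $y_0,y_1,\dots$ of $s$ values each, in decreasing order of modulus. Comparing each piece with the mean modulus of its predecessor gives

$$\sum_{k\ge1}\|y_k\|_2\le(M/s)^{1/2}\|y\|_1\le HM^{\alpha-1/2}\|y\|_1.$$

If $\Pi y=0$, inequality (17) gives $\|y_0\|_2\le\sqrt3\sum_{k\ge1}\|y_k\|_2$. Property (c) follows.

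For general $y$, we have $\|y\|_2\le M^{\alpha-1/2}\|y\|_{1/\alpha}$, and so

$$\|\Pi y\|_2\le C\delta^{1/2}\{\|y\|_2+(M/s)^{1/2}\|y\|_1\}\le H\|y\|_{1/\alpha}.$$

By duality, $\Pi$ has norm at most $H^2$ from $L_{1/\alpha}$ to $L_{1/(1-\alpha)}$. The identity has norm $M^{2\alpha-1}$ between these spaces. Thus $b=I-\Pi/\delta$ satisfies property (d) for $1/w=1-\alpha$, and interpolation completes the proof. □

### A.4. *Proof of Lemma 1*

We have $|D_m(t)|\le\min(m,1/|t|)$ for $|t|\le\frac12$. So the map from values at the design points to band $m$ has norm at most $C\log n$ in every $L_p$.

The periodic extension of $\chi f$ is a sum of polynomials $f_h$ of degree at most $2^h$, with $\|f_h\|_p\le C2^{-h\sigma}$. Terms with $2^h<m$ contribute nothing to $u_m$. By inequality (9) and $\sigma>1/p$, the norms of the other terms on the design points sum to at most $Cm^{-\sigma}$. This proves the bound on $u_m$.

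Separating the lags $|i-k|\le n/m$ from the rest gives

$$E|z_m(t)|^2\le Cn^{-2}\sum_{i,k}|D_m(t-t_i)D_m(t-t_k)r_{i-k}|\le CV_m\log^2n.$$

Gaussian tail bounds now give both statements about $\|z_m\|_\infty$.

By Poisson summation, the coefficient of $z_m$ at frequency $k$ has variance

$$\int\Big|\sum_{h\in\mathbb Z}\hat\chi(n\omega-k+hn)\Big|^2F(\mathrm d\omega).$$

If $k$ is quiet, property (b) places it at distance at least $T\ge n^\epsilon$ from $n\operatorname{supp}F+n\mathbb Z$. Since $\hat\chi$ decays rapidly, the variance is negligible.

Finally, write

$$u(t)=\sum_{s=0}^{T-1}\zeta\{(m+s)t\}P_s(Tt),\qquad P_s\in\mathcal P_{M_j}.$$

Projection on a residue class of frequencies is a contraction in every $L_p$, so $\|P_s\|_p\le\|u\|_p$. Apply property (c) or (d) to each $P_s$ and sum over $s$. Since $TH\lesssim1$, this gives inequalities (6) and (7). □

### A.5. *Completion of the Proofs of Theorems 1 and 2*

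Sections 3 and 4 and Appendix A.2 prove theorem 1 and the first part of theorem 2. Two assertions remain.

*A purely non-deterministic noise.* In Section 3.2 take $j_1=j_0(l)+l$, so that $F$ has a density. Add to it the density $\exp(-|\sin\pi\omega|^{-1/2})$. This function is smooth and periodic, so condition (2) still holds. Its logarithm is integrable, so the noise is purely non-deterministic by Kolmogorov's criterion.

For $m\le n^{1-\epsilon}$ we have $l\ge\epsilon J\ge j$ for large $n$, so the generation used in Section 4.1 is present. The added density contributes negligible variance to the coefficients in these bands. Indeed, it is itself negligible for $|\omega|\le n^{-\epsilon/2}$, and the factor involving $\hat\chi$ is negligible elsewhere. Section 4 therefore applies to these bands.

Estimate the remaining bands by 0. The error in each is $\lesssim n^{-(\sigma-1/p)}\le n^{-\alpha/2}$, which is harmless.

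*The whole interval.* The lower bounds can only increase when $K$ is enlarged. For the upper bounds, let $\rho<\alpha$ be the exponent in question. For each $h\ge0$, apply the estimator for $K=[\frac14,\frac34]$ to the first $n2^{-h}$ observations, and also to the last $n2^{-h}$. Because $\sigma>1/p$, the rescaled signals lie in a fixed Besov ball.

The resulting intervals cover all but a bounded number of design points, where we use $Y_i$ at a cost $O(n^{-2/v})$. Each interval contributes $\lesssim2^{-h/v}(n2^{-h})^{-\rho/2}$ to the square root of the risk. If $v\le2/\alpha$ this is at most $n^{-\rho/2}$, and there are $O(\log n)$ intervals. The construction preserves linearity. □

### A.6. *Proof of Theorem 3*

Let $\psi$ now denote the wavelet. Choose a power of two $m$ with $V_m\asymp m^{-2(\sigma-1/p)}$. Let $W$ be a discrete wavelet at scale $1/m$ supported in $K$, normalized so that $\langle W,W\rangle=1$. Its entries are local averages of the corresponding continuous wavelet. Hence, for some $k$,

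$$W_i=m^{1/2}\{\psi(mt_i-k)+o(1)\}$$

uniformly in $i$, and $\|W\|_{v',K}\le Cm^{1/2-1/v'}$. By condition (2),

$$\operatorname{var}\langle e,W\rangle\sim Am^{-1}V_m\iint\psi(s)\psi(t)|s-t|^{-\alpha}\,\mathrm ds\,\mathrm dt,$$

and the integral is positive.

Take a smooth compactly supported $\varphi$ with $\int\varphi\psi>0$. Let $f(t)=c_1V_m^{1/2}\varphi(mt-k)$, which lies in $\mathcal B$ for small $c_1$ by inequality (11). Its coefficient $\langle f,W\rangle$ is positive and of order $(V_m/m)^{1/2}$, the same order as the noise standard deviation. So $\langle Y,W\rangle\le0$ with probability bounded away from 0.

On that event a shrinkage rule has $\langle\hat f,W\rangle\le0$, and Hölder's inequality gives

$$\|\hat f-f\|_{v,K}\ge\frac{\langle f,W\rangle}{\|W\|_{v',K}}\ge C^{-1}V_m^{1/2}m^{-1/v}\asymp n^{-\rho_1(1)/2}.$$

Under condition (5), $\rho_1(1)=\rho(1)$, so the last assertion follows from theorem 2. □
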